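# The Exact Utilization Region of EDF-VD for Dual-Criticality Systems with Degraded Quality Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider implicit-deadline sporadic tasks with two criticality levels on one preemptive processor, where low-criticality tasks keep reduced budgets after a mode switch. We determine exactly which values of the four total utilizations guarantee schedulability under EDF-VD, when the deadline scaling factor is chosen from those values. The region is smaller than the one accepted by the test of Liu et al. (RTSS 2016). That test is unsafe: it accepts three tasks for which a high-criticality deadline is missed under every scaling factor. We derive the exact speedup factor of utilization-based EDF-VD as a function of the two utilization ratios. It differs from the published function, but its maximum is still $4/3$. These results extend to the elastic model. Finally, we show that other virtual deadlines cannot rescue the published test in the reduced-budget model. If the guaranteed part of each job has at most $k$ fixed-priority segments, the speed needed to schedule all accepted task sets is exactly $(1+\sqrt2)/2$ for $k=1$, and $1+\Theta(1/k)$ in general.

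## I. Introduction

A mixed-criticality (MC) system runs functions of different importance on one platform [10]. Each high-criticality task has an optimistic and a pessimistic execution budget, and the system changes mode when an optimistic budget is exceeded. The classical model then abandons the low-criticality tasks. The *imprecise* (IMC) model keeps them with smaller budgets [4], and the *elastic* (EMC) model keeps them with longer periods [5].

Liu et al. [1] analyze both models under EDF with virtual deadlines (EDF-VD). Their test reads four numbers: the utilization $U_L^M$ of each criticality class $L$ in each mode $M$. It is presented as a sufficient condition. This suggests a question: *exactly which values of the four utilizations guarantee that EDF-VD succeeds?*

We answer it for implicit-deadline sporadic tasks on a uniprocessor, with the scaling factor chosen from the four utilizations. Provided that $U_{HI}^{HI}\le1$, the answer is

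$$U_{LO}^{LO}+U_{HI}^{HI}-1\;\le\;\big(U_{HI}^{HI}-U_{HI}^{LO}\big)\big(U_{LO}^{LO}-U_{LO}^{HI}\big).\tag{1}$$

The test in [1] amounts to multiplying the left side of (1) by $1-U_{LO}^{HI}$, so it accepts too much. Our contributions are as follows.

- We give a three-task counterexample to the IMC and EMC tests of [1] (Section III-D).
- We prove a sufficient test that uses per-task utilizations (Theorem 2). From it we obtain the exact four-utilization condition for each scaling factor (Theorem 3), and hence (1). It also identifies classes of task sets for which the test of [1] is valid (Corollary 1).
- We determine the exact speedup factor of utilization-based EDF-VD for every pair of utilization ratios (Theorem 4). This gives a valid proof of the bound $4/3$. Theorems 2–4 carry over to the EMC model (Theorem 6).
- We determine how fast a processor must be to schedule all IMC task sets accepted in [1]. EDF-VD needs exactly $4/3$ (Theorem 5). The best scheduler with one priority for the guaranteed part of each job needs exactly $(1+\sqrt2)/2$. With $k$ fixed-priority segments for that part, the speed is $1+\Theta(1/k)$ (Theorem 7).

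Section II reviews earlier work and Section III fixes the model. Sections IV and V treat schedulability and speedup. Sections VI and VII give the two extensions. Section VIII makes a numerical comparison, and Section IX concludes.

## II. Related Work

Baruah et al. [3] gave a utilization test for EDF-VD in the classical model and proved the optimal speedup factor $4/3$. Liu et al. [1] adapted their minimal-counterexample argument to degraded service. Statement numbers from [1] refer to its arXiv version. The journal version [2] also contains a demand-based test, about which we make no claim. Chen et al. [8] use the same minimality argument for a flexible MC model. With one high-criticality task, the condition in their Theorem 2 reduces to that of [1]. Our example therefore applies to it when service levels may differ between tasks.

The closest work is that of Gu and Easwaran [6]. They observed, in a qualitative example, that under EDF-VD the optional work of one low-criticality job can delay the guaranteed work of another past its deadline. This is the mechanism behind our counterexample. To avoid it they introduced a different scheduler, EDF-UVD, which also gives virtual deadlines to the guaranteed parts of low-criticality jobs. By splitting tasks and applying [3], they proved that (1) is sufficient for EDF-UVD. Thus the inequality itself is not new. We prove that it is sufficient and exact for *unmodified* EDF-VD, to which the splitting argument does not apply. Section VII uses their splitting with a second scaling factor.

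Baruah, Burns and Guo [7] obtain speedup $4/3$ for reduced budgets with a fluid scheduler. Ekberg and Yi [9] tune virtual deadlines task by task, and Burns and Baruah [4] use fixed priorities. The lower bound in Section VII covers the last two approaches, but not fluid scheduling.

## III. Preliminaries

### A. Imprecise Mixed-Criticality Task Model

We use the model of [1], [4]. A finite set $\gamma=\gamma_{LO}\cup\gamma_{HI}$ of sporadic tasks runs on one preemptive processor. Task $\tau_i$ has minimum inter-arrival time and relative deadline $T_i$, and budgets $C_i^{LO}>0$ and $C_i^{HI}\ge0$. A high-criticality (HI) task has $C_i^{LO}\le C_i^{HI}$. A low-criticality (LO) task has $C_i^{HI}\le C_i^{LO}$.

Let $u_i^M=C_i^M/T_i$ and $U_L^M=\sum_{\tau_i\in\gamma_L}u_i^M$. We write

$$p=U_{HI}^{LO},\qquad q=U_{HI}^{HI}-U_{HI}^{LO},\qquad r=U_{LO}^{HI},\qquad s=U_{LO}^{LO}-U_{LO}^{HI}.$$

A mode switch adds the load $q$ and removes the load $s$. The total loads in the two modes are $U^{LO}=p+r+s$ and $U^{HI}=p+q+r$.

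### B. Execution Semantics of the IMC Model

In the initial LO mode, a LO job is stopped once it has received $C_i^{LO}$. The system enters HI mode when a HI job has received $C_i^{LO}$ and is incomplete. From then on, HI jobs may need up to $C_i^{HI}$, and a LO job is stopped as soon as it has received at least $C_i^{HI}$ in total. We consider one switch, since a return to LO mode at an idle instant restarts the analysis.

A job *finishes* when it completes or is stopped. It is *pending* from its release up to, but not including, the instant it finishes. It misses its deadline if it is pending at that deadline.

### C. EDF-VD Scheduling

Fix $x\in(0,1]$. A job released at time $g$ has *virtual deadline* $g+xT_i$ if it is HI, and $g+T_i$ if it is LO. EDF-VD runs the pending job with the earliest virtual deadline in LO mode, and the one with the earliest deadline in HI mode.

Theorem 3 of [1] asserts that all deadlines are met if

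$$p/x+s+r\le1,\tag{2}$$

$$p+xs+q+r\le1.\tag{3}$$

It prescribes $x=1$ when $p+q+r+s\le1$. We call a task set *accepted* if some $x\in(0,1]$ satisfies (2) and (3).

### D. An Illustrative Example

**Table I: An accepted task set that EDF-VD cannot schedule**

| Task | Criticality | $C_i^{LO}$ | $C_i^{HI}$ | $T_i$ |
|---|---|---|---|---|
| $\tau_1$ | HI | 1 | 8 | 20 |
| $\tau_2$ | LO | 19 | 1 | 50 |
| $\tau_3$ | LO | 25 | 25 | 55 |

For Table I and $x=1/3$, the left sides of (2) and (3) are $1083/1100$ and $547/550$. The set is therefore accepted.

Release all tasks periodically from time 0. Let the first job of $\tau_1$ need 1 unit and its later jobs 8 units, and let the LO jobs use their budgets. For every $x\in(0,1]$ the schedule is as follows.

| Interval | $[0,1)$ | $[1,20)$ | $[20,28)$ | $[28,53)$ | $[53,61)$ |
|---|---|---|---|---|---|
| Task | $\tau_1$ | $\tau_2$ | $\tau_1$ | $\tau_3$ | $\tau_1$ |

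The switch occurs at time 21, and **the third job of the HI task misses its deadline 60**. No other HI-mode policy meets all deadlines, because at time 21 there are $7+25+8=40$ units of work due by time 60.

The faulty step is Proposition 3 of [1]. For $x=1/3$ it would bound the deadline of the first job of $\tau_2$ by $20+x(60-20)$, which is less than 50. Its proof discards all jobs released before that job last started to execute. The job of $\tau_3$ is among them, but it still needs service after the switch and cannot be discarded.

## IV. Schedulability Analysis

### A. Low Criticality Mode

The analysis of LO mode is unaffected by the example. It is the density test for EDF, applied to virtual deadlines.

**Theorem 1** ([3, Theorem 1 and its proof]). *If (2) holds, then up to the mode switch every job receives, by its virtual deadline, the smaller of its actual demand and $C_i^{LO}$.*

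In particular, a job pending at the switch has its virtual deadline at or after the switch.

### B. High Criticality Mode

Our argument uses two nested busy intervals and discounts the execution that lies outside the inner one.

Assume (2) and $U^{HI}\le1$. Suppose that the switch occurs at $t_1$ and the first deadline miss at $t_2\ge t_1$. Call a job *late* if its deadline is at most $t_2$ and it is pending at some instant of $[t_1,t_2]$. A late job needs at most $C_i^{HI}$ in total.

**Proposition 1.** *The processor executes late jobs throughout $[t_1,t_2)$.*

*Proof.* Otherwise, let $t'>t_1$ be the end of the last interval in $[t_1,t_2)$ in which the processor idles or runs a job with deadline after $t_2$. Every job released before $t'$ with deadline at most $t_2$ has finished by $t'$. Hence the jobs with release and deadline in $[t',t_2]$ need more than $t_2-t'$. This contradicts $U^{HI}\le1$. ∎

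For a time $V$, let $\beta(V)$ be the smallest $t\le t_1$ such that, throughout $[t,t_1)$, the processor executes jobs with virtual deadline at most $V$. We will use the following property.

> **(B)** A job with virtual deadline at most $V$ that is released before $\beta(V)$ finishes before $\beta(V)$.

Indeed, if it did not, the interval defining $\beta(V)$ would extend back to its release.

Move the time origin so that $\beta(t_2)=0$. Let $a$ be the minimum of $t_1$ and the release times of the late HI jobs. Define

$$y=t_2-a,\qquad v=a+xy,\qquad t_b=\beta(v).$$

The instants $a$ and $v$ are adapted from [3]. Call a job *early* if it executes in $[0,t_1)$ and is not late. By Proposition 1, an early job does not execute in $[t_1,t_2)$.

**Proposition 2.** *We have $0\le t_b\le a\le t_1\le v\le t_2$. All early and late jobs are released at or after 0 and have virtual deadline at most $t_2$. Moreover:*

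1. *An early job released before $t_b$ does not execute in $[t_b,t_2)$.*
2. *An early job released at or after $t_b$ has virtual deadline at most $v$.*
3. *A late job released before $t_b$ has virtual deadline greater than $v$.*

*Proof.* Since $v\le t_2$, we have $t_b\ge0$. If $a=t_1$, the other inequalities are immediate. If $a<t_1$, a late HI job released at $a$ is pending throughout $[a,t_1]$. Its virtual deadline is at most $v$, and at least $t_1$ by Theorem 1. Hence $t_b\le a$ and $t_1\le v$.

Early and late jobs have virtual deadline at most $t_2$ by their definitions. Their release times are nonnegative by (B) with $V=t_2$. A job that executes in $[t_b,t_1)$ has virtual deadline at most $v$, so by (B) it is released at or after $t_b$. This gives items 1 and 2. Item 3 is (B) with $V=v$. ∎

Fix a weight $\theta\in(0,1]$. Each unit of execution in $[0,t_b)$ *costs* $\theta$, and each unit in $[t_b,t_2)$ costs 1. Each unit still owed to a late job at $t_2$ also costs 1. Let $\eta_i$ be the total cost of the early and late jobs of $\tau_i$. Put

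$$\Omega(t)=\theta\min\{t,t_b\}+\max\{t-t_b,0\},\qquad \ell=\Omega(a).$$

Then $\ell\ge\theta a$ and $\Omega(v)=\ell+xy$. The processor is busy throughout $[0,t_2)$ and some work is owed at $t_2$, so

$$\sum_i\eta_i>\Omega(t_2)=\ell+y.\tag{4}$$

The *window* of an early job is the interval of length $T_i$ starting at its release. The window of a late job runs from its release to its deadline. The windows of one task do not overlap. By Proposition 2, a job with window $I$ costs at most

$$\begin{cases}\theta u_i^{LO}|I|&\text{if it is early and released before }t_b,\\ u_i^{LO}|I|&\text{if it is early and released at or after }t_b,\\ u_i^{HI}|I|&\text{if it is late.}\end{cases}\tag{5}$$

**Lemma 1.** *For every LO task,*

$$\eta_i\le\max\Big\{u_i^{LO},\frac{u_i^{HI}}{\theta}\Big\}\,\ell+\max\big\{\theta u_i^{LO},\;xu_i^{LO}+(1-x)u_i^{HI}\big\}\,y.$$

*Proof.* All windows of $\tau_i$ lie in $[0,t_2]$.

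**Case A** (some early or late job of $\tau_i$ is released before $t_b$ and has virtual deadline after $v$). The next release is after $v\ge t_1$, so the middle line of (5) never applies. Therefore

$$\eta_i\le\max\{\theta u_i^{LO},u_i^{HI}\}(a+y).$$

The claim follows from $\theta a\le\ell$ and $u_i^{HI}\le xu_i^{LO}+(1-x)u_i^{HI}$.

**Case B** (there is no such job). By Proposition 2, early windows lie in $[0,v]$ and late windows lie in $[t_b,t_2]$. Consider the density equal to $\theta u_i^{LO}$ on $[0,t_b)$, to $u_i^{LO}$ on $[t_b,v)$, and to $u_i^{HI}$ on $[v,t_2]$. By (5), each job costs at most the integral of this density over its window. Hence

$$\eta_i\le u_i^{LO}(\ell+xy)+u_i^{HI}(1-x)y.\qquad∎$$

Case A is the one that the analysis in [1] does not cover.

**Lemma 2.** *For every HI task,*

$$\eta_i\le\frac{u_i^{LO}}{x}\,\ell+\max\Big\{\frac{\theta u_i^{LO}}{x},\;u_i^{HI}\Big\}\,y.$$

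*Proof.* **Case A** (all windows of $\tau_i$ lie in $[0,t_2]$). Late windows lie in $[a,t_2]$. Use the density equal to $\theta u_i^{LO}$ on $[0,t_b)$, to $u_i^{LO}$ on $[t_b,a)$, and to $u_i^{HI}$ on $[a,t_2]$. As before, (5) gives $\eta_i\le u_i^{LO}\ell+u_i^{HI}y$.

**Case B** (an early job, released at $g<t_1$, has deadline after $t_2$). Its predecessors have deadlines before $t_1$, and its successors are released after $t_2$. Thus $\tau_i$ has no late job.

If $g<t_b$, then $g+xT_i\le t_2$, and

$$\eta_i\le\theta u_i^{LO}(g+T_i)\le\frac{\theta u_i^{LO}}{x}\,t_2\le\frac{u_i^{LO}}{x}(\ell+\theta y).$$

If $g\ge t_b$, then $g+xT_i\le v$, and

$$\eta_i\le u_i^{LO}\big(\Omega(g)+T_i\big)\le\frac{u_i^{LO}}{x}\,\Omega(v)=\frac{u_i^{LO}}{x}\,\ell+u_i^{LO}y.$$

Each of these bounds implies the claim. ∎

**Theorem 2.** *EDF-VD with factor $x\in(0,1]$ schedules an IMC task set if some $\theta\in(0,1]$ satisfies*

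$$\frac px+\sum_{\tau_i\in\gamma_{LO}}\max\Big\{u_i^{LO},\frac{u_i^{HI}}{\theta}\Big\}\le1,\tag{6}$$

$$\sum_{\tau_i\in\gamma_{HI}}\max\Big\{\frac{\theta u_i^{LO}}{x},u_i^{HI}\Big\}+\sum_{\tau_i\in\gamma_{LO}}\max\big\{\theta u_i^{LO},\,xu_i^{LO}+(1-x)u_i^{HI}\big\}\le1.\tag{7}$$

*Proof.* Condition (6) implies (2), so no deadline is missed in LO mode. Condition (7) implies $U^{HI}\le1$. If a deadline were missed in HI mode, Lemmas 1 and 2 would give $\sum_i\eta_i\le\ell+y$, contradicting (4). ∎

This recovers the test of [1] when the tasks degrade in similar proportions. Let $\lambda_i=u_i^{HI}/u_i^{LO}$ for LO tasks and $\alpha_j=u_j^{LO}/u_j^{HI}$ for HI tasks.

**Corollary 1.** *Conditions (2) and (3) are sufficient in each of the following cases:*

- *(a) $\lambda_i\le x$ for every LO task;*
- *(b) all LO tasks have the same ratio $\lambda$, and $\lambda\alpha_j\le x$ for every HI task.*

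*Proof.* Take $\theta=x$ in (a) and $\theta=\max\{x,\lambda\}$ in (b). Then (6) and (7) become (2) and (3). ∎

If $p+q+r+s\le1$, then [1] uses $x=1$ and (a) applies. Otherwise (2) gives

$$x\ge\frac{p}{1-r-s}>\frac{p}{p+q}\ge\min_j\alpha_j.\tag{8}$$

So (b) applies whenever each criticality class has a common ratio. In particular, a counterexample needs at least three tasks.

### C. The Exact Test

**Theorem 3.** *Let $x\in(0,1]$. EDF-VD with factor $x$ schedules every IMC task set whose utilizations satisfy*

$$\max\{x,\,1-q\}\Big(\frac px+s\Big)+q+r\le1.\tag{9}$$

*Conversely, if $p,q,s>0$ and $r\ge0$ violate (9), then it misses a deadline on some set of at most four tasks with exactly these utilizations.*

*Proof.* **Sufficiency.** Take $\theta=\max\{x,1-q\}$. The left side of (6) is at most $p/x+s+r/\theta$. By (9), this is at most $(1-q)/\theta\le1$.

Since $\theta\ge x$, each HI term of (7) is at most $\theta u_i^{LO}/x+(u_i^{HI}-u_i^{LO})$. Each LO term is at most $u_i^{HI}+\theta(u_i^{LO}-u_i^{HI})$. These bounds sum to the left side of (9), so Theorem 2 applies.

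**Necessity.** We describe a task by its pair $(u^{LO},u^{HI})$. The LO tasks are $\tau_S=(s,0)$ and $\tau_R=(r,r)$. Task $\tau_R$ has period 1 and is omitted if $r=0$. Each LO task releases one job at time 0. Every job asks for the largest budget allowed to it, and $\varepsilon>0$ is sufficiently small.

**Case A** ($x\ge1-q$). The violation reads $p+xs+q+r>1$. Give $\tau_S$ period $x-\varepsilon$. Add a HI task $(p,p+q)$ of period 1, released at 0. The job of $\tau_S$ runs first, before any switch. The work due by time 1 is then $s(x-\varepsilon)+p+q+r>1$.

**Case B** ($x<1-q$). The violation reads $r>(1-q)(1-p/x-s)$. Use two HI tasks, $\tau_P=(p-\varepsilon,p-\varepsilon)$ and $\tau_Q=(\varepsilon,q+\varepsilon)$. Task $\tau_P$ has period $(1-\varepsilon)/x$ and releases one job at 0, with virtual deadline $1-\varepsilon$.

If $r=0$, then $p/x+s>1$. Give $\tau_S$ period 1. Its job runs after that of $\tau_P$ and misses its deadline.

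If $r>0$, give $\tau_S$ period $1-\varepsilon$. The job of $\tau_R$ cannot start before

$$w=(1-\varepsilon)\Big(\frac{p-\varepsilon}{x}+s\Big).$$

If $w\ge1$, it misses its deadline. Otherwise, give $\tau_Q$ period $1-w$ and release it at $w$. The work due in $[w,1]$ is $r+(q+\varepsilon)(1-w)>1-w$. ∎

**Corollary 2.** *There is a factor $x$ with which EDF-VD schedules all IMC task sets with utilizations $p,q,r,s$ if and only if*

$$q<1\quad\text{and}\quad p+r\le(1-q)(1-s).\tag{10}$$

*In that case $x=1-q$ works.*

*Proof.* For $x=1-q$, condition (9) is the second inequality in (10). Conversely, the left side of (9) is at least $p+q$, and at least $p+(1-q)s+q+r$. Together with Theorem 3, this settles the case $p,q,s>0$. In the other cases $qs=0$, since $p=0$ means that there is no HI task. A violation of (10) then gives $U^{LO}>1$ or $U^{HI}>1$. ∎

Expanding the product in (10) gives (1).

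## V. Speedup Factor

Call a task set *feasible* if $\max\{U^{LO},U^{HI}\}\le1$. This is the reference condition used in [1], and it is necessary for every scheduler. It is also sufficient for a clairvoyant scheduler that may use the reduced budgets throughout any run containing an overrun. On a processor of speed $\sigma$, all utilizations are divided by $\sigma$.

As in [1], let $\alpha=U_{HI}^{LO}/U_{HI}^{HI}$ and $\lambda=U_{LO}^{HI}/U_{LO}^{LO}$.

**Definition 1.** The speedup factor $f(\alpha,\lambda)$ is the least speed at which EDF-VD, with $x$ chosen from the four utilizations, can schedule every feasible task set with ratios $\alpha$ and $\lambda$.

If $\alpha=1$ or $\lambda=1$, plain EDF works and $f=1$. For $\alpha\in(0,1)$ and $\lambda\in[0,1)$, define

$$\rho=\frac{(1-\alpha)(1-\lambda)}{1-\alpha\lambda}\in(0,1),\qquad F=\frac{1+\rho+\sqrt{(1-\rho)(1+3\rho)}}{2}.$$

The number $F$ is the larger root of $(\sigma-\rho)^2-\sigma(1-\rho)$. This quadratic is negative at $\sigma=\rho$ and at $\sigma=1$. In particular, $F>1$.

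**Lemma 3.** *Every feasible task set with these ratios satisfies $F(p+r)\le(F-q)(F-s)$.*

*Proof.* Put $m=p+r$, $A=\alpha/(1-\alpha)$ and $B=\lambda/(1-\lambda)$. Then $m=Aq+Bs$ and $A+B=(1-\rho)/\rho$. Feasibility says that $m+q\le1$ and $m+s\le1$.

The argument is symmetric in $q$ and $s$, so assume $q\le s$. Then $q/\rho=(1+A+B)q\le q+m\le1$, so $q\le\rho$. We claim that

$$\frac{m}{F-s}\le\frac{1-\rho}{F-\rho}.$$

If $s\le\rho$, this follows from $m\le(A+B)\rho=1-\rho$. If $s>\rho$, it follows from $m\le1-s$, because $(1-s)/(F-s)$ decreases in $s$. Finally,

$$\frac{1-\rho}{F-\rho}=\frac{F-\rho}{F}\le\frac{F-q}{F}.\qquad∎$$

**Theorem 4.** *For $\alpha\in(0,1)$ and $\lambda\in[0,1)$,*

$$f(\alpha,\lambda)=\frac{1+\rho+\sqrt{(1-\rho)(1+3\rho)}}{2}\le\frac43,$$

*and the value $4/3$ is attained exactly when $\rho=2/3$.*

*Proof.* By Lemma 3 and Corollary 2, speed $F$ suffices, with $x=1-q/F$.

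For the lower bound, take $q=s=\rho$, $p=A\rho$ and $r=B\rho$. These values have the required ratios, and $U^{LO}=U^{HI}=1$. At speed $\sigma$, condition (10) requires $\sigma>\rho$ and $\sigma(1-\rho)\le(\sigma-\rho)^2$. This forces $\sigma\ge F$.

The equation for $F$ can be written as $(2\rho-F)^2=F(4-3F)$. Hence $F\le4/3$, and equality forces $\rho=2/3$. Substituting $\rho=2/3$ gives $F=4/3$. ∎

The function $f$ is symmetric in $\alpha$ and $\lambda$, and its maximum is attained along a curve. For $\alpha<1/3$ it initially *increases* with $\lambda$, whereas the function reported in [1] decreases.

We next measure the error of the published test. For $r\in(0,1)$ and small $\varepsilon>0$, take

$$q=s=1-r-\varepsilon,\qquad p=\frac{\varepsilon^2}{1-r}.\tag{11}$$

These utilizations are accepted, because $x=\varepsilon/(1-r)$ gives equality in both (2) and (3).

**Theorem 5.** *At speed $4/3$, EDF-VD with a suitable factor schedules every accepted task set. For each $\sigma\in[1,4/3)$, there is an accepted set of three tasks on which it fails at speed $\sigma$ for every factor $x$.*

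*Proof.* Accepted sets are feasible, so the first claim follows from Theorem 4.

For the second, use (11) with $r=1/3$. At time 0, release $\tau_S=(s,0)$ with period $1-\varepsilon$ and $\tau_R=(r,r)$ with period 1. The job of $\tau_S$ runs until $t=s(1-\varepsilon)/\sigma$. At time $t$, release a HI task $(p,p+q)$ of period $1-t$ that needs its full budget. Whatever $x$ is, a deadline is missed if

$$r>(\sigma-p-q)(1-t).$$

As $\varepsilon\to0$, this becomes $\sigma/3>(\sigma-2/3)^2$, which holds for $1\le\sigma<4/3$. ∎

In the worst case, acceptance by (2) and (3) thus guarantees no more for EDF-VD than feasibility does.

## VI. Extension to the Elastic Mixed-Criticality Model

In the EMC model, a LO task keeps its budget $C_i^{LO}$ and has an extended period $T_i^{max}\in[T_i,\infty]$. We set $u_i^{HI}=C_i^{LO}/T_i^{max}$, and $T_i^{max}=\infty$ means that the task is dropped.

A LO job that is pending at the switch, or is released later, has relative deadline $T_i^{max}$. Its successor is not released before that deadline. For a job that finished by the switch, we require only the separation $T_i$. The analysis therefore also covers implementations that extend this separation.

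**Theorem 6.** *Theorems 2–5 and Corollaries 1–2 hold for the EMC model, with feasibility defined as in Section V.*

*Proof.* LO mode is unchanged. Define late jobs by their extended deadlines, and keep the original deadline as the virtual deadline of a LO job. The proofs of Propositions 1 and 2 then apply unchanged.

A late LO job has a window of length $T_i^{max}$ and needs at most $u_i^{HI}T_i^{max}$. An early LO job has a window of length $T_i$ and receives at most $u_i^{LO}T_i$. The windows of one task do not overlap. Thus (5) holds, and Lemmas 1 and 2 follow as before.

In the lower bounds, realize $\tau_R$ with $T^{max}=T$ and $\tau_S$ with $T^{max}=\infty$. ∎

Table I also refutes the EMC test [1, Theorem 5] with finite extended periods. Take $T_2^{max}=950$ and $T_3^{max}=55$. The utilizations and the displayed schedule stay the same.

## VII. Extension to Several Virtual Deadlines

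One might try to keep the test (2)–(3) and repair the scheduler instead. We examine this for the IMC model. The *guaranteed part* of a job is its first $\min\{C_i^{LO},C_i^{HI}\}$ units. The rest of a LO job is its *optional part*.

**Definition 2.** A *$k$-segment scheduler* is deterministic and knows the task set, but not future releases or actual execution times. In LO mode it obeys the following rules.

- It cuts each guaranteed part into at most $k$ consecutive segments, and each optional part into finitely many.
- Each segment receives a distinct priority no later than the time it becomes ready, and keeps that priority.
- The ready segment of highest priority runs.

In HI mode the scheduler is unrestricted.

EDF-VD, EDF with per-task virtual deadlines, EDF-UVD and fixed-priority scheduling, each with consistent tie-breaking, are 1-segment schedulers. Let $\sigma_k$ be the infimum of the speeds at which every accepted IMC task set is scheduled by some $k$-segment scheduler.

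**Theorem 7.** *For every $k\ge1$,*

$$\frac{1+\sqrt{1+1/k}}{2}\le\sigma_k\le1+\frac1k.$$

*Moreover, $\sigma_1=(1+\sqrt2)/2$.*

*Proof.* The upper bounds are proved in Appendices I and II. For the lower bound, speeds below 1 clearly fail, so let $\sigma\ge1$ satisfy $\sigma(\sigma-1)<1/(4k)$.

Use (11) with $r=1/2$. Put $\mu=\sigma-s>r$ and $h=(1-\varepsilon)r/(k\mu)$, so that $kh<1$. Take three tasks: $\tau_R=(r,r)$ with period 1, $\tau_S=(s,0)$ with period $h$, and a HI task $(p,p+q)$ with period $\varepsilon$. Suppose that a $k$-segment scheduler is correct for this set at speed $\sigma$.

**First run.** Task $\tau_R$ releases a job $J$ at 0, and $\tau_S$ releases jobs at $0,h,\dots,(k-1)h$. All of them need their full budgets, and no HI job arrives. The jobs of $\tau_S$ meet their deadlines, so $J$ receives at most $\mu jh$ by time $jh$, for $0\le j\le k$. In particular, $J$ is unfinished at $kh$.

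The priority of $J$ changes at most $k-1$ times. It is therefore constant on $[jh,(j+1)h)$ for some $j<k$. If $J$ ran in this interval while the job of $\tau_S$ was pending, it would keep the processor until $(j+1)h$, and that job would miss its deadline. So $\tau_S$ runs first, and at

$$t=jh+sh/\sigma$$

the job $J$ has still received at most $\mu jh$.

**Second run.** Repeat the first run up to $t$. From $t$ on, release the HI task periodically with its full budget. The work due in $[t,1]$ is at least $r-\mu jh+q(1-t-\varepsilon)$. Since $q=s$, it exceeds the capacity $\sigma(1-t)$ by at least

$$r-\mu+\frac{\mu sh}{\sigma}-s\varepsilon.$$

As $\varepsilon\to0$, this tends to $1-\sigma+1/(4k\sigma)>0$. For small $\varepsilon$ a deadline is missed, a contradiction. ∎

## VIII. Numerical Evaluation

Table II evaluates the formula of Theorem 4 and compares it with the values reported in [1]. No simulation is involved.

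**Table II: Exact speedup factor, with the value from [1] in parentheses**

| | $\alpha=0.1$ | $\alpha=0.3$ | $\alpha=0.5$ | $\alpha=0.7$ |
|---|---|---|---|---|
| $\lambda=0$ | 1.254 (1.254) | 1.332 (1.332) | 1.309 (1.309) | 1.227 (1.227) |
| $\lambda=0.3$ | 1.333 (1.183) | 1.319 (1.256) | 1.279 (1.254) | 1.207 (1.201) |
| $\lambda=0.5$ | 1.301 (1.134) | 1.279 (1.195) | 1.244 (1.206) | 1.186 (1.174) |
| $\lambda=0.7$ | 1.221 (1.082) | 1.207 (1.126) | 1.186 (1.143) | 1.149 (1.133) |

Many of the experiments in [1] nevertheless remain valid. They give all LO tasks a common ratio $\lambda$, and use either a common $\alpha_j$ or values $\alpha_j\in[0.4,2/3]$. By Corollary 1 and (8), every accepted set is schedulable in the first setting. The same holds in the second setting when $\lambda\le0.6$.

## IX. Conclusions

For implicit-deadline IMC and EMC systems on one processor, the exact four-utilization test for EDF-VD is (10), and $x=1-(U_{HI}^{HI}-U_{HI}^{LO})$ works throughout that region. The test of [1] should be replaced by (10) or by Theorem 2, except where Corollary 1 applies. The speedup bound $4/3$ survives, with a different dependence on the utilization ratios. In the IMC model, no bounded number of fixed-priority segments makes the published test valid at unit speed.

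We have not determined the exact region when $x$ may also depend on the periods, nor the exact value of $\sigma_k$ for $k\ge2$.

## References

[1] D. Liu, J. Spasic, N. Guan, G. Chen, S. Liu, T. Stefanov, and W. Yi, "EDF-VD scheduling of mixed-criticality systems with degraded quality guarantees," in *RTSS*, 2016. arXiv:1605.01302.

[2] D. Liu, N. Guan, J. Spasic, G. Chen, S. Liu, T. Stefanov, and W. Yi, "Scheduling analysis of imprecise mixed-criticality real-time tasks," *IEEE Trans. Computers*, vol. 67, no. 7, pp. 975–991, 2018.

[3] S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie, "The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems," in *ECRTS*, 2012.

[4] A. Burns and S. Baruah, "Towards a more practical model for mixed criticality systems," in *Workshop on Mixed Criticality Systems*, 2013.

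[5] H. Su and D. Zhu, "An elastic mixed-criticality task model and its scheduling algorithm," in *DATE*, 2013.

[6] X. Gu and A. Easwaran, "Dynamic budget management with service guarantees for mixed-criticality systems," in *RTSS*, 2016. arXiv:2003.08364.

[7] S. Baruah, A. Burns, and Z. Guo, "Scheduling mixed-criticality systems to guarantee some service under all non-erroneous behaviors," in *ECRTS*, 2016.

[8] G. Chen, N. Guan, D. Liu, Q. He, K. Huang, T. Stefanov, and W. Yi, "Utilization-based scheduling of flexible mixed-criticality real-time tasks," *IEEE Trans. Computers*, vol. 67, no. 4, pp. 543–558, 2018. arXiv:1711.00100.

[9] P. Ekberg and W. Yi, "Bounding and shaping the demand of generalized mixed-criticality sporadic task systems," *Real-Time Systems*, vol. 50, no. 1, 2014.

[10] S. Vestal, "Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance," in *RTSS*, 2007.

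## Appendix I

Let $x$ satisfy (2) and (3), and put $W=p/x+s$. Then

$$W\le1-r,\qquad xW+q\le1-r.\tag{12}$$

Following [6], split each LO task into two tasks with the same period and release times. The *G-task* carries the guaranteed part and has utilization $r_i=u_i^{HI}$ in both modes. The *O-task* carries the optional part and is dropped at the switch.

In both appendices, HI tasks use the factor $x$, O-tasks use their real deadlines, and ties favor G-tasks. HI mode uses EDF. Utilizations are measured at unit speed.

**Lemma 4.** *Let $\sigma=(1+\sqrt2)/2$, and give the G-tasks the scaling factor*

$$z=\max\Big\{x,\frac{r}{\sigma-1+r}\Big\}.$$

*This 1-segment scheduler meets all deadlines at speed $\sigma$.*

*Proof.* Since $z\le1$, each guaranteed part runs before its optional part. By (12),

$$W+r/z\le\sigma,\tag{13}$$

so all virtual deadlines are met in LO mode.

If $z=x$, regard the G-tasks as HI tasks that never overrun. Theorem 2 with $\theta=x$ then applies at speed $\sigma$, by (13) and (3).

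Now let $z>x$, and suppose that a deadline is missed. Define $t_1,t_2,a,y,v,t_b$ and late jobs as in Section IV-B. Proposition 1, property (B) and the inequalities $t_b\le a\le t_1\le v$ hold with the same proofs. O-jobs are never late. The work of late HI jobs beyond their LO budgets is at most $qy$.

We use one counting bound. Suppose that $n$ jobs of a task with scaling factor $\kappa$ are released at or after $t$, and that each has deadline at most $t_2$ or virtual deadline at most $V$. Looking at the last of them gives

$$nT_i\le\max\{t_2-t,\;(V-t)/\kappa\}.\tag{14}$$

**First interval.** Let $e$ be the minimum of $t_1$ and the release times of all late jobs. Put

$$Y=t_2-e\ge y,\qquad v'=e+zY,\qquad t_c=\beta(v').$$

If $e<t_1$, a late job released at $e$ is pending throughout $[e,t_1]$ and has virtual deadline at most $v'$. So $t_c\le e$ in all cases.

Every job that executes in $[t_c,t_2)$ or misses at $t_2$ is released at or after $t_c$. Each such job is late or has virtual deadline at most $v'$. Also $(v'-t_c)/z\ge t_2-t_c$. Thus (14) gives

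$$\sigma(t_2-t_c)<(W+r/z)(v'-t_c)+qy.$$

By (13),

$$\sigma(1-z)Y<qy.\tag{15}$$

**Second interval.** Put $\Delta=a-t_b$, and consider the jobs that execute in $[t_b,t_2)$ or miss at $t_2$. Each is late, or is released at or after $t_b$ with virtual deadline at most $v$.

All HI jobs and O-jobs among them are released at or after $t_b$, and $(v-t_b)/x\ge t_2-t_b$. By (14) and (12), their work is at most

$$W(v-t_b)+qy\le W\Delta+(1-r)y.\tag{16}$$

Now take a G-task. If one of its jobs under consideration is released before $t_b$, that job is pending at $t_1$. Then all its jobs under consideration are late, and they need at most $r_iY$. Otherwise (14) bounds their work by $r_i\max\{\Delta+y,(\Delta+xy)/z\}$. In both cases the work is at most $r_i(\Delta/z+Y)$. Hence

$$\sigma(\Delta+y)<(W+r/z)\Delta+(1-r)y+rY.$$

By (13), $(\sigma-1+r)y<rY$. So $Y>0$ and $y<zY$.

Combining this with (15) and $q\le1-r$ gives $\sigma(1-z)<(1-r)z$. Substituting $z=r/(\sigma-1+r)$ yields

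$$\sigma(\sigma-1)<r(1-r)\le\tfrac14.$$

This contradicts $\sigma(\sigma-1)=1/4$. ∎

## Appendix II

We now cut each G-job into equal pieces, in the spirit of the period transformation used in [10].

**Lemma 5.** *Cut the budget of each G-job into $k$ equal segments, and give the $j$-th segment the relative virtual deadline $jT_i/(k+1)$. This $k$-segment scheduler meets all deadlines at speed $\sigma=1+1/k$.*

*Proof.* In LO mode, treat the segments as jobs released together, so that EDF runs them in order. Put $r_i'=(1+1/k)r_i$ and $r'=\sum_ir_i'$.

The segments of a G-task that are released at or after $t$ and have virtual deadline at most $V$ need at most $r_i'(V-t)$. Since $W+r'\le1+r/k\le\sigma$, all virtual deadlines are met in LO mode.

Consider a G-job with deadline $d$ that is pending at a time $t\le t_1$. Its unfinished segments have virtual deadlines in $[t,d)$. There are at most $(k+1)(d-t)/T_i$ of them, so its remaining work is at most $r_i'(d-t)$.

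Suppose that a deadline is missed, and consider $[t_b,t_2]$ as in Appendix I. By (16) and (12), HI jobs and O-jobs contribute at most $(1-r)(t_2-t_b)$. For a G-job with release $g$ and deadline $d$, there are two cases.

- If $g<t_b$, then by (B) the job contributes only if it is late. It then contributes at most $r_i'(d-t_b)$.
- If $g\ge t_b$, it contributes at most $r_i'(\min\{d,t_2\}-g)$. When $d>t_2$, this holds because only its segments with virtual deadline at most $v\le t_2$ can execute.

Each G-task therefore contributes at most $r_i'(t_2-t_b)$. The total work is at most $(1-r+r')(t_2-t_b)\le\sigma(t_2-t_b)$. The processor is busy throughout the interval, so this contradicts the miss. ∎
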